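# Terminal Reduction with Returning Users: Logarithmic Lévy Inequalities for Nonnegative Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential test YEAST bounds the probability of ever crossing a constant boundary by twice the probability $p$ of ending above it. With returning users, this bound is asymptotic and rests on conditions on future increments. We determine what replaces it in finite samples, assuming only independent fair assignment, the strong null, and nonnegative event values. For $p\le1/4$, the worst-case crossing probability lies between $p\log_2(1/p)$ and $p(\log_2(1/p)+11)$. For count metrics with at most $K\ge2$ events per user, the best factor is $\log_2K+O(1)$. If one ranking of the users by cumulative value holds throughout, the best factor lies between $39/17$ and $32$. The last result disproves a 1991 conjecture of Szatzschneider and proves it with a larger constant.

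## 1 Introduction

Continuous monitoring of an A/B experiment is easy to calibrate when the behaviour of the whole trajectory can be bounded using its final value. Let $S_n$ be the cumulative difference between the groups after $n$ events, and let $M_N=\max_{1\le n\le N}S_n$. For independent symmetric increments, Lévy's inequality gives

$$\Pr\{M_N>b\}\le2\Pr\{S_N>b\}.\tag{1}$$

Online experiments randomise users rather than events, so returning users make the increments dependent. Kurennoy, Dodin, Gurbanov and Peleteiro Ramallo [6] base their test YEAST on an approximate terminal reduction. They prove (1) up to an additive $o(1)$, at fixed multiples of the terminal standard deviation. Their proof needs a terminal central limit theorem and conditions on future increments, and they show that the latter can fail with two events per user.

We ask how far this reduction can be strengthened: what holds with no error term, at every boundary, and for every pattern of returns? For nonnegative metrics, under independent fair assignment and the strong null, an exact reduction exists. Its factor must be logarithmic, and we find it up to an additive constant.

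Under these assumptions, our **main contributions** are:

- The bound $\Pr\{M_N>b\}\le p(\log_2(1/p)+11)$, where $p=\Pr\{S_N>b\}$. For each $p\le1/4$, a stream with at most two events per user reaches $p\log_2(1/p)$.
- The best factor, up to an additive constant, for count metrics with at most $K\ge2$ events per user. It lies between $\lfloor\log_2K\rfloor+2$ and $\log_2K+22$.
- A six-user counterexample to Szatzschneider's conjecture that the factor two holds when the users keep a fixed ranking, and a proof that the factor $32$ does hold.

Section 2 reviews earlier work, and Section 3 gives the setting and the statements. Section 4 constructs the examples. Sections 5 and 6 discuss limitations and conclude. The upper bounds are proved in Appendix A.

## 2 Related Work

### 2.1 Martingale and Demimartingale Methods

The reduction in [6] builds on the generalised Lévy inequalities [8]. Martingale methods give time-uniform guarantees of a different kind [4], including for delayed outcomes and staggered entry [7].

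Given a nonnegative event stream, the increments of $S_n$ are increasing functions of independent signs and are therefore associated. Newman and Wright [9] showed that such centred sums are demimartingales and satisfy Doob's maximal inequality. This bounds the crossing probability by a terminal expectation, whereas (1) uses only the terminal probability at the same level. Our Lemma 1 applies their argument to the noise operator on the discrete cube.

### 2.2 Bernoulli Processes on an Interval

Let $Z(t)=\sum_{u=1}^mA_uf_u(t)$, with independent fair signs $A_u$ and nondecreasing right-continuous functions $f_u\colon[0,1]\to[0,\infty)$. Szatzschneider's conjecture [11], as stated in [1], is that

$$\Pr\Big\{\sup_tZ(t)\ge1\Big\}\le2\Pr\{Z(1)\ge1\}$$

whenever $f_1\ge\dots\ge f_m$ and $\sum_uf_u(1)\ge1+2f_1(1)$. He proved the cases $m=3$ and $m=4$.

The closest work to ours is that of Bednorz and Martynek [1]. Without either condition, they prove $\Pr\{\sup_tZ(t)\ge8s\}\le53\Pr\{Z(1)\ge s\}$ for $s>0$ and $m\ge5$. They also obtain a smaller change of level when $s$ is large. Corollary 1 below replaces their $8$ by $1+10^{-9}$ without increasing the constant $53$. In the ordered case, it removes the change of level entirely.

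### 2.3 Tools

Lemma 2 uses the stopping argument of Hoffmann-Jørgensen [3]. Lemma 3 is an elementary vertex-boundary count; see Keller and Klein [5] for boundaries of half-spaces. Lemma 4 uses the bracket matching of Greene and Kleitman [2], together with the exchange of matched signs familiar from Pitman's transform [10]. The fourth-moment estimate in the proof of Theorem 3 is standard.

## 3 Exact Terminal Reduction

### 3.1 Problem Setup and Notation

We use the notation of [6]. Event $i$ has value $Y_i$ and comes from user $U_i$. User $u$ has sign $A_u=1$ in control and $A_u=-1$ in treatment. For $n$ up to a deterministic horizon $N$, put

$$T_{u,n}=\sum_{i\le n}Y_i\mathbf 1\{U_i=u\},\qquad S_n=\sum_uA_uT_{u,n}.$$

A *count metric* has $Y_i=1$ for all $i$. A stream is *ordered* if, almost surely, its users can be numbered so that $T_{1,n}\ge T_{2,n}\ge\cdots$ for every $n\le N$.

### 3.2 Assumptions and the Null Hypothesis

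**Assumption 1 (Fair Assignment)** *The signs $A_u$ are independent and fair.*

**Assumption 2 (Nonnegative Values)** *$Y_i\ge0$ for every $i$.*

**$\mathrm H_0$ (Strong Null)** *The signs are independent of the stream $\{(Y_i,U_i):i\ge1\}$.*

Assumption 1 and $\mathrm H_0$ are those of [6]. All three conditions are in force throughout. We impose no moment condition or limit theorem, and the stream may have any dependence structure.

### 3.3 Informal Derivation

Lévy's argument reflects the increments that follow the first crossing. This is impossible when they come from users who have already been seen. Instead, we re-randomise each user's sign with probability equal to the fraction of that user's total that is still to come. The new terminal sum then has mean equal to the value of $S_n$ at the crossing. A monotonicity argument shows that this operation adds no weight, in total, to the terminal event.

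A sum can be very unlikely to exceed its mean when the mean comes from a rare large jump. Here that happens when a heavy user has only a little activity left. Such crossings are counted separately, by reversing one user's sign. Successive crossings of this kind require the remaining activity to double, which explains the logarithm and its base.

### 3.4 Formal Statements

Let $\Psi(p)$ be the supremum of $\Pr\{M_N>b\}$ over all horizons, boundaries and streams that satisfy Section 3.2 and have $\Pr\{S_N>b\}\le p$.

**Theorem 1 (Arbitrary Returns).** *For $0<p\le1$,*

$$\Psi(p)\le p\big(\log_2(1/p)+11\big).$$

*For $0<p\le1/4$, we have $\Psi(p)\ge p\log_2(1/p)$, even with at most two events per user.*

Consequently, the largest terminal level that guarantees a false detection probability of at most $\alpha$ for all such streams is $(1+o(1))\,\alpha/\log_2(1/\alpha)$ as $\alpha\to0$.

**Theorem 2 (Bounded User Totals).** *Suppose Assumptions 1–2 and $\mathrm H_0$ hold, and $T_{u,N}\le K$ for all $u$ almost surely. Then, for every real $b$ and every $\delta>0$,*

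$$\Pr\{M_N\ge b+\delta\}\le\Big(22+\log_2\Big(1+\frac K{2\delta}\Big)\Big)\Pr\{S_N>b\}.\tag{2}$$

*For count metrics with at most $K\ge2$ events per user, the smallest factor that can replace $2$ in (1), for all $N$ and $b$, lies between $\lfloor\log_2K\rfloor+2$ and $\log_2K+22$.*

**Theorem 3 (Ordered Streams).** *Under Assumptions 1–2 and $\mathrm H_0$, every ordered stream satisfies*

$$\Pr\{M_N>b\}\le32\Pr\{S_N>b\}\quad\text{for all }b.$$

*No factor below $39/17$ is valid, even for count metrics.*

**Corollary 1 (Bernoulli Processes).** *Let $f_1,\dots,f_m\colon[0,1]\to[0,\infty)$ be nondecreasing, let $Z(t)=\sum_uA_uf_u(t)$, and let $s>0$.*

*(a) For every $\eta>0$,*

$$\Pr\Big\{\sup_tZ(t)\ge(1+\eta)s\Big\}\le\Big(22+\log_2\Big(1+\frac1{2\eta}\Big)\Big)\Pr\{Z(1)\ge s\}.$$

*The best factor depending only on $\eta$ is $(1+o(1))\log_2(1/\eta)$ as $\eta\to0$.*

*(b) If $f_1\ge\dots\ge f_m$, then $\Pr\{\sup_tZ(t)\ge s\}\le32\Pr\{Z(1)\ge s\}$. Szatzschneider's conjecture, with the factor $2$, fails for $m=6$.*

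## 4 Examples

**Example 1 (Halving Returns).** Fix integers $k\ge2$ and $K\ge2^{k-1}$. First, each user $u=1,\dots,k$ contributes $K-2^{u-1}$. The users then return in the order $k,k-1,\dots,1$, and user $u$ contributes $2^{u-1}$. Set $b=(k-2)K+\tfrac12$.

Since $S_N=K\sum_uA_u$, the sum ends above $b$ only when all signs are positive. Now suppose that $u$ is the only user with a negative sign. Just before $u$ returns, the running sum equals

$$(k-2)K+2^{u-1}-\sum_{v<u}2^{v-1}=(k-2)K+1>b.$$

Therefore

$$\Pr\{S_N>b\}=2^{-k},\qquad\Pr\{M_N\ge b+\tfrac12\}\ge(k+1)2^{-k}.\tag{3}$$

Table 1 shows one instance. Each contribution can be a single event, giving two events per user. It can also be split into unit events, giving a count metric with $K$ events per user.

*Table 1: Crossing paths for $k=3$, $K=8$ and $b=8.5$. First crossings are in bold.*

| signs | $S_1$ | $S_2$ | $S_3$ | $S_4$ | $S_5$ | $S_6$ |
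|---|---|---|---|---|---|---|
| $+++$ | 7 | **13** | 17 | 21 | 23 | 24 |
| $++-$ | 7 | **13** | 9 | 5 | 7 | 8 |
| $+-+$ | 7 | 1 | 5 | **9** | 7 | 8 |
| $-++$ | −7 | −1 | 3 | 7 | **9** | 8 |

For $p\in[2^{-k-1},2^{-k}]$, take the streams with $k$ and $k+1$ users. Rescale both so that $b=1$, and pad the shorter one with zero-valued events from new users. Choose between them at random so that the terminal probability is $p$. By (3), the crossing probability is at least

$$kp+2^{-k}\ge(k+1)p\ge p\log_2(1/p).$$

For instance, a terminal probability of $2.5\%$ permits a false detection probability of $15.625\%$.

**Example 2 (An Ordered Count Stream).** User 1 generates three events. Users $2,\dots,6$ then generate two events each, in turn. Finally, user 1 generates one more. This stream is ordered, with $N=14$. Take $b=2$ and write $R_j=A_2+\dots+A_{j+1}$.

We have $S_N=4A_1+2R_5$. This exceeds $2$ when $A_1=1$ and $R_5\ge1$, or when $A_1=-1$ and $R_5=5$. These cases contain $16+1$ assignments.

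The running sum exceeds $2$ for all $32$ assignments with $A_1=1$. When $A_1=-1$, it does so exactly when $\max_jR_j\ge3$, which holds for $7$ assignments. Hence

$$\Pr\{M_N\ge3\}=\frac{39}{64},\qquad\Pr\{S_N\ge3\}=\frac{17}{64}.$$

The step functions $f_u(t)=T_{u,\lfloor14t\rfloor}/3$ satisfy both of Szatzschneider's conditions, since $14/3\ge1+8/3$. They therefore refute the conjecture.

## 5 Limitations

The constants $11$, $22$ and $32$ have not been optimised, and the upper bounds are conservative at usual significance levels. We do not determine the best constant for ordered streams.

The bounds use the true terminal probability rather than its normal approximation. The examples are finite-sample constructions and do not contradict the asymptotic guarantees of [6].

Nonnegativity cannot simply be dropped. A unit purchase followed by a full refund has $S_N=0$ but crosses $b=1/2$ with probability $1/2$. We also treat only equal allocation and the strong null.

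## 6 Conclusion

For nonnegative metrics under fair assignment and the strong null, the terminal reduction behind YEAST has an exact form that allows arbitrary returns. Its worst-case factor is $\log_2(1/p)+O(1)$ in general, $\log_2K+O(1)$ for counts with at most $K$ events per user, and a constant strictly greater than two for ordered streams.

## Appendix A: Proofs and Auxiliary Statements

By $\mathrm H_0$, we may condition on the stream. The bounds in Theorems 2 and 3 are linear in the terminal probability. The bound in Theorem 1 is increasing and concave on $[0,1]$, with value $0$ at $0$. By Jensen's inequality, it therefore suffices to treat deterministic streams.

Discard users with zero total; if none remain, the bounds are trivial. Write $f_u(t)=T_{u,t}$ and $a_u=T_{u,N}$. Number the users so that $a_1\ge\dots\ge a_m>0$, using the given ranking for an ordered stream, and set $a_{m+1}=0$. For $x\in\{-1,1\}^m$, put

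$$S_t(x)=\langle f(t),x\rangle,\qquad B=\{x:\langle a,x\rangle>b\}.$$

An *up-set* is a set closed under changing a sign from $-1$ to $1$. By nonnegativity, $B$ and the crossing sets

$$C_t=\Big\{x:\max_{1\le i\le t}S_i(x)>b\Big\}$$

are up-sets. For $\rho\in[0,1]^m$, define $P_\rho F(x)=\mathrm E\,F(x')$, where the $x'_u$ are independent signs with means $\rho_ux_u$.

**Lemma 1 (Transfer).** *Let $C_1\subseteq\dots\subseteq C_N$ be any up-sets, and put $\tau(x)=\min\{t:x\in C_t\}$. Let $\rho(1)\le\dots\le\rho(N)$ coordinatewise, and let $F\ge0$ be nondecreasing in each coordinate. Then*

$$\sum_{x\in C_N}P_{\rho(\tau(x))}F(x)\le\sum_xF(x).$$

*Proof.* Fix $u$. We can write $P_\rho F(x)=G(x)+\rho_ux_uH(x)$, where $G$ and $H$ depend on neither $x_u$ nor $\rho_u$. Monotonicity of $F$ gives $H\ge0$. For an up-set $C$, pairing points that differ only in coordinate $u$ gives $\sum_{x\in C}x_uH(x)\ge0$. Thus $\sum_CP_\rho F$ is nondecreasing in every coordinate of $\rho$.

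With $h_t=P_{\rho(t)}F$, it follows that for $t\ge2$,

$$\sum_{C_t}h_t\ge\sum_{C_{t-1}}h_{t-1}+\sum_{C_t\setminus C_{t-1}}h_t.$$

Iterating bounds the left side of the lemma by $\sum_{C_N}h_N$. This is at most $\sum_xh_N(x)=\sum_xF(x)$. ∎

We also apply Lemma 1 on faces of the cube, obtained by fixing some signs. Up-sets restrict to up-sets on each face.

**Lemma 2 (Overshoot).** *Let $\xi=\sum_u\xi_u$ be a finite sum of independent, bounded, centred variables with $\xi_u\le z$, where $z>0$. For real $\theta$, put $\mu=\mathrm E(\xi-\theta)_+$. Then*

$$\Pr\{\xi>\theta\}\ge\frac{\mu}{4\mu+4\theta_++2z}.$$

*Proof.* Assume $\mu>0$ and put $s=2(\mu+\theta_+)$. Since $\mu\ge-\theta$, we have $\theta+s\ge0$. Let $R_k$ be the partial sums, with $R_0=0$, and let $\nu$ be the first $k$ with $R_k>\theta+s$. Doob's inequality for $(R_k-\theta)_+$ gives $\Pr\{\nu<\infty\}\le\mu/s$. On this event, $R_\nu\le\theta+s+z$.

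By Jensen's inequality, $\mathrm E(\xi-R_k)_+\le\mathrm E\xi_+\le\mu+\theta_+=s/2$. Independence then gives

$$\mathrm E(\xi-\theta-s-z)_+\le\sum_k\Pr\{\nu=k\}\,\mathrm E(\xi-R_k)_+\le\mu/2.$$

Hence $\mu\le(s+z)\Pr\{\xi>\theta\}+\mu/2$, which is the claim. ∎

**Lemma 3 (Leading Positive Signs).** *Let $B\subseteq\{-1,1\}^m$ be a nonempty up-set, and let $\beta_j$ count its points with $x_1=\dots=x_j=1$. Then*

$$1+\sum_{j=1}^m\beta_j\le|B|\big(1+\log_2(2^m/|B|)\big).$$

*Proof.* We have $\beta_0=|B|$, $\beta_m=1$ and $r_j:=\beta_j/\beta_{j-1}\in[1/2,1]$. On this interval, concavity gives $\log_2(2r)\ge2r-1\ge0$. Therefore

$$\beta_0\log_2\frac{2^m}{\beta_0}=\beta_0\sum_{j=1}^m\log_2(2r_j)\ge\sum_{j=1}^m\beta_{j-1}(2r_j-1)=\sum_{j=1}^m\beta_j+1-\beta_0.\qquad∎$$

**Proof of Theorem 1.** Example 1 gives the lower bound. For the upper bound, assume that $C_N$ is nonempty. Then $B$ contains the all-positive point, because $S_t(x)\le\sum_ua_u$.

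Use $\rho_u(t)=f_u(t)/a_u$. Fix $x\in C_N$ whose first negative sign is at position $j$. Let $t=\tau(x)$, abbreviate $f_u=f_u(t)$, and draw $x'$ using $\rho(t)$. Let $x''$ be $x'$ with its first $j$ signs set to $1$. Define

$$h(x)=\Pr\{x'\in B\},\qquad h^+(x)=\Pr\{x''\in B\}.$$

We claim that

$$1\le h^+(x)+10h(x).\tag{4}$$

Put $\xi_u=a_ux'_u-f_ux_u$ and $\xi=\sum_u\xi_u$. These variables are centred. Let $\mu=\mathrm E\xi_+=\mathrm E\xi_-$ and $w=a_j+f_j$. Since $S_t(x)>b$,

$$\langle a,x'\rangle>b+\xi,\qquad\langle a,x''\rangle>b+w+\sum_{u>j}\xi_u.$$

The inequalities of Markov and Jensen give $q:=1-h^+(x)\le\mu/w$.

For either value of $x_u$,

$$\mu\ge\mathrm E(\xi_u)_+=\frac{a_u^2-f_u^2}{2a_u}\ge\frac{a_u-f_u}2.$$

For $u<j$ we have $x_u=1$, so $\xi_u\le a_u-f_u\le2\mu$. For $u\ge j$ we have $\xi_u\le2a_j=w+(a_j-f_j)\le w+2\mu$. Lemma 2 with $\theta=0$ and $z=w+2\mu$ now gives

$$h(x)\ge\frac{\mu}{8\mu+2w}\ge\frac q{8q+2}\ge\frac q{10}.$$

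This proves (4).

By Lemma 1 with $F=\mathbf 1_B$, the values $h(x)$ sum to at most $|B|$. Next, apply Lemma 1 on the face where the first negative sign is at $j$, with $F=\mathbf 1_B(1,\dots,1,x_{j+1},\dots,x_m)$. It shows that the values $h^+(x)$ on this face sum to at most $\beta_j$. Summing (4) and adding the all-positive point gives

$$|C_N|\le1+\sum_{j=1}^m\beta_j+10|B|.$$

Lemma 3 completes the proof. ∎

**Proof of Theorem 2.** In this proof, take $C_t=\{x:\max_{1\le i\le t}S_i(x)\ge b+\delta\}$.

We first construct a clock that runs backwards through the stream. Set $y_N=0$ and, for $i=N,\dots,1$, put

$$c_i=\min\{Y_i,(a_{U_i}/2-y_i)_+\},\qquad y_{i-1}=y_i+c_i.$$

Label each $v\in[y_i,y_{i-1})$ by $\lambda(v)=U_i$. By construction,

$$a_{\lambda(v)}>2v,\qquad y_0\le K/2.\tag{5}$$

Let $e_u(t)$ be the length of the part of $[0,y_t)$ labelled $u$, and use

$$\rho_u(t)=\frac{f_u(t)+e_u(t)}{a_u}=1-\frac1{a_u}\sum_{i>t,\;U_i=u}(Y_i-c_i).$$

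This lies in $[0,1]$ and is nondecreasing in $t$. If $\rho_u(t)<1$, then $c_i<Y_i$ for some event $i>t$ of user $u$. In that case $y_t\ge y_{i-1}\ge a_u/2$. Thus

$$\rho_u(t)<1\quad\Longrightarrow\quad a_u\le2y_t.\tag{6}$$

Fix $x\in C_N$. Put $t=\tau(x)$ and $y=y_t$, and draw $x'$ using $\rho(t)$. Write $x'[u]$ for $x'$ with coordinate $u$ set to $1$. Define

$$h(x)=\Pr\{x'\in B\},\qquad\phi_v(x)=\mathbf 1\{x_{\lambda(v)}=-1\}\Pr\{x'[\lambda(v)]\in B\}.$$

Applying Lemma 1 on the cube and on the face $\{x_{\lambda(v)}=-1\}$ gives

$$\sum_{x\in C_N}h(x)\le|B|,\qquad\sum_{x\in C_N}\phi_v(x)\le|B|\quad(0\le v<y_0).\tag{7}$$

We will show that

$$1\le22h(x)+\frac1{\ln2}\int_0^{y_0}\frac{\phi_v(x)}{v+\delta}\,dv.\tag{8}$$

Summing (8) over $C_N$ and using (5) and (7) then proves (2).

Let $L$ be the length of $\{v\in[0,y):x_{\lambda(v)}=-1\}$. The mean of $\langle a,x'\rangle$ is $S_t(x)+y-2L$. Let $\xi$ be $\langle a,x'\rangle$ minus this mean, and let $\theta$ be $b$ minus this mean. Then

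$$h(x)=\Pr\{\xi>\theta\},\qquad\theta\le2L-y-\delta\le y.\tag{9}$$

Put $\mu=\mathrm E(\xi-\theta)_+$ and $r=\mu/(y+\delta)$. By (6), each centred summand of $\xi$ is at most $4y$. Lemma 2 with $z=4(y+\delta)$ gives

$$h(x)\ge\frac r{4r+12}.\tag{10}$$

If $r\ge2/3$, then $h(x)\ge1/22$ and (8) holds. Suppose from now on that $r<2/3$.

Take $v<y$ such that $u=\lambda(v)$ has $x_u=-1$. The event $\{x'_u=-1\}$ has probability at least $1/2$ and is independent of $\{x'[u]\notin B\}$. When both occur, $\theta-\xi=b-\langle a,x'\rangle\ge2a_u>4v$ by (5). Hence

$$1-\phi_v(x)\le2\Pr\{\theta-\xi>4v\}.$$

Integrate over these $v$, and use $\mathrm E(\theta-\xi)_+=\theta+\mu$ together with (9). This gives

$$\int_0^y\phi_v(x)\,dv\ge L-\frac{\theta+\mu}2\ge\frac{(1-r)(y+\delta)}2.$$

Since $0\le\phi_v\le1$ and $1/(v+\delta)$ is decreasing, the weighted integral is smallest when this mass sits at the right end of $[0,y]$. Therefore

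$$\frac1{\ln2}\int_0^y\frac{\phi_v(x)}{v+\delta}\,dv\ge\log_2\frac{y+\delta}{(1+r)(y+\delta)/2}=1-\log_2(1+r).$$

By (10) and $r<2/3$, we have $\log_2(1+r)\le\frac32r\le\frac32(4r+12)h(x)\le22h(x)$. This proves (8), and hence (2).

For a count metric, apply (2) at $\lfloor b\rfloor$ with $\delta=1$, and note that $1+K/2\le K$. The lower bound is Example 1 with $k=\lfloor\log_2K\rfloor+1$. ∎

For ordered streams we need one further lemma. Let $\mathcal G$ be the set of vectors $g$ satisfying

$$g_1\ge\dots\ge g_m\ge0,\qquad g_u\le a_u\ \text{ for all }u,\qquad\sum_{u\ge j}(a_u-g_u)\le a_j\ \text{ for all }j.$$

Define the up-set $B^*=\{x:\langle g,x\rangle>b\text{ for some }g\in\mathcal G\}$.

**Lemma 4 (Two Injections).** $|B^*|\le2|B|$.

*Proof.* Read $x$ from left to right, matching each plus sign to the nearest still-unmatched minus sign on its left, if there is one. For $0\le c\le m$, put

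$$\Gamma(c)=\sum(a_i-a_{i'}),$$

where the sum is over matched pairs $i<i'\le c$. Call $c$ *closed* if every minus sign in $[1,c]$ is matched within $[1,c]$.

Let $g\in\mathcal G$ and $d=a-g$, so that $\langle g,x\rangle-\langle a,x\rangle=-\sum_ud_ux_u$. Suppose $c$ is closed. A matched pair in $[1,c]$ contributes $d_i-d_{i'}\le a_i-a_{i'}$ to this difference, because $g_i\ge g_{i'}$. An unmatched plus sign contributes at most zero. The positions after $c$ contribute at most $a_{c+1}$ in total. Therefore

$$x\in B^*,\ c\text{ closed}\quad\Longrightarrow\quad\langle a,x\rangle+\Gamma(c)+a_{c+1}>b.\tag{11}$$

Let $c=c(x)$ be the least index with $\Gamma(c)\ge a_{c+1}$. It exists because $a_{m+1}=0$. We split $B^*$ into two classes and inject each into $B$.

*Case 1: $c$ is closed.* Exchange the two signs of every matched pair in $[1,c]$. This raises $\langle a,x\rangle$ by $2\Gamma(c)\ge\Gamma(c)+a_{c+1}$, so the image lies in $B$ by (11).

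The original prefix consists of unmatched plus signs and well-bracketed blocks. After the exchange, each block is well bracketed with plus as the opening sign. Matching each minus sign of the image to the nearest still-unmatched plus sign on its left therefore recovers exactly the same pairs in $[1,c]$. Computing $\Gamma$ from this matching identifies $c$, and then $x$. The map is injective.

*Case 2: $c$ is not closed.* Let $j\le c$ be the first minus sign that is not matched within $[1,c]$. No earlier minus sign can be matched to a position in $(j,c]$, since $j$ would have been chosen instead. Thus $j-1$ is closed. Minimality of $c$ gives $\Gamma(j-1)<a_j$.

Change $x_j$ to $1$. This raises $\langle a,x\rangle$ by $2a_j>\Gamma(j-1)+a_j$, so the image lies in $B$ by (11).

Every plus sign in $(j,c]$ was matched inside $(j,c]$, so the pairs in $[1,c]$ are unchanged. The image therefore has the same index $c$, and $j$ is its last unmatched plus sign in $[1,c]$. This map is also injective. ∎

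**Proof of Theorem 3.** Example 2 gives the lower bound. For the upper bound, put

$$V_j(t)=\sum_{u\ge j}\big(a_u^2-f_u(t)^2\big),\qquad\ell(t)=\min\{1\le j\le m+1:V_j(t)\ge a_j^2\},$$

with $V_{m+1}=0$. Define

$$(g_u(t),\rho_u(t))=\begin{cases}(f_u(t),\,1),&u<\ell(t),\\(a_u,\,f_u(t)/a_u),&u\ge\ell(t).\end{cases}$$

Each $V_j(t)$ is nonincreasing in $t$, so $\ell(t)$ and $\rho(t)$ are nondecreasing.

We first check that $g(t)\in\mathcal G$, suppressing $t$. For $u<\ell$ we have $V_u<a_u^2$, or equivalently $V_{u+1}<f_u^2$. Hence

$$a_u-f_u=\frac{V_u-V_{u+1}}{a_u+f_u}\le\sqrt{V_u}-\sqrt{V_{u+1}}.$$

For $j<\ell$, summing gives $\sum_{u\ge j}(a_u-g_u)\le\sqrt{V_j}<a_j$. For $j\ge\ell$, this sum is zero. Both $f$ and $a$ are ordered, and if $1<\ell\le m$ then $f_{\ell-1}^2>V_\ell\ge a_\ell^2$. Thus $g$ is ordered too, and $g\in\mathcal G$.

Now fix $x\in C_N$, take $t=\tau(x)$, and draw $x'$ using $\rho(t)$. Then

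$$\langle g,x'\rangle=S_t(x)+\xi,\qquad\xi=\sum_{u\ge\ell}(a_ux'_u-f_ux_u).$$

In particular, $\xi\ge0$ implies $x'\in B^*$. If $\ell=m+1$, then $\xi=0$.

Otherwise $\xi$ is centred with variance $V=V_\ell\ge a_\ell^2>0$. Its independent summands are bounded in absolute value by $2\sqrt V$, so $\mathrm E\xi^4\le3V^2+4V^2=7V^2$. Consider

$$Q(s)=2s+3s^2-s^4=s(s+1)^2(2-s).$$

We have $Q(s)\le0$ for $s\le0$, and $Q(s)\le1+4s^2-s^4\le5$ for all $s$. It follows that

$$5\Pr\{\xi>0\}\ge\mathrm E\,Q\big(\xi/\sqrt{5V}\big)\ge\frac35-\frac7{25}=\frac8{25}.$$

In both cases, $\Pr\{x'\in B^*\}\ge1/16$. Lemma 1 with $F=\mathbf 1_{B^*}$, followed by Lemma 4, gives $|C_N|\le16|B^*|\le32|B|$. ∎

**Proof of Corollary 1.** Fix $0<b<s$. For each sign vector in the left-hand event, choose a time at which $Z$ exceeds $(1+\eta)b$ in part (a), or $b$ in part (b). Add the time $1$. Construct a stream that starts from zero and visits these finitely many coefficient vectors in order, raising the coordinates in the order $1,\dots,m$ at each stage. Its terminal sum is $Z(1)$, and it is ordered if the functions are.

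For (b), apply Theorem 3 and let $b\uparrow s$. The counterexample is Example 2.

For (a), suppose first that some user total exceeds $b$. Then $\Pr\{S_N>b\}\ge1/4$, by symmetry of the sum over the other users. The bound with $\Pr\{S_N>b\}$ on the right is then trivial. Otherwise, it follows from (2) with $K=b$ and $\delta=\eta b$. Again let $b\uparrow s$.

Finally, take Example 1 with $K=2^{k-1}$ and $s=(k-2)K+\frac12$. Since $2s\le k2^k$, equation (3) forces a factor of at least $k+1$ whenever $k2^k\le1/\eta$. The largest such $k$ is $(1+o(1))\log_2(1/\eta)$. ∎

## References

[1] W. Bednorz and R. Martynek. A Lévy–Ottaviani type inequality for the Bernoulli process on an interval. arXiv:1812.05985, 2018.

[2] C. Greene and D. J. Kleitman. Strong versions of Sperner's theorem. *Journal of Combinatorial Theory, Series A*, 20:80–88, 1976.

[3] J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Mathematica*, 52:159–186, 1974.

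[4] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *The Annals of Statistics*, 49(2):1055–1080, 2021.

[5] N. Keller and O. Klein. Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *Discrete Analysis*, 2019. arXiv:1710.07429.

[6] A. Kurennoy, M. Dodin, T. Gurbanov, and A. Peleteiro Ramallo. YEAST: Yet Another Sequential Test. arXiv:2406.16523, 2024.

[7] M. Lindon and N. Kallus. Design-based anytime-valid inference for randomized experiments with delayed outcomes and staggered entry. arXiv:2603.25971, 2026.

[8] M. Loève. *Probability Theory*, 2nd edition. Van Nostrand, 1960.

[9] C. M. Newman and A. L. Wright. Associated random variables and martingale inequalities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 59:361–371, 1982.

[10] J. W. Pitman. One-dimensional Brownian motion and the three-dimensional Bessel process. *Advances in Applied Probability*, 7:511–526, 1975.

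[11] W. Szatzschneider. An inequality. *SIAM Review*, 33(1):116–118, 1991.
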